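# Relative Accuracy: A Short Proof of the Simple and Cumulative Regret Guarantees for Proportional Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment is judged both by the rewards it collects and by the policy it leaves behind. Krishnamurthy, Zhan, Athey and Brunskill showed that their contextual bandit algorithm $\omega$-RAPR trades one objective against the other at a near-optimal rate, for general function classes, unknown misspecification, and finite or continuous arms. We give a short, self-contained proof of this guarantee in the same generality. It rests on one invariant: estimated values are correct up to a known scale plus half the true regret of the policy being evaluated. The proof also makes the gap-dependent term decay quadratically faster. The printed statement needs two small corrections, and we show by example that it is false without either one.

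## 1 Introduction

A clinic or an online platform that experiments on its users wants to serve them well during the experiment and to deploy a good policy afterwards. Cumulative regret measures the first goal and simple regret the second. Krishnamurthy et al. (2023), cited below as [KZAB], introduced Risk Adjusted Proportional Response ($\omega$-RAPR) to balance the two. Their main result (their Theorems 1 and 2) says that RAPR pays at most a factor $\sqrt\omega$ in cumulative regret, and gains up to that factor in simple regret on instances with large gaps.

Their proof takes nineteen lemmas. Ours takes five short ones, plus a sixth for a step that the original omits. Beyond elementary inequalities, we use only Hoeffding's bound.

**Overview of our guarantees.** We prove the cumulative regret bound in its printed form (Theorem 1) and the simple regret bound with a different lower-order term (Theorem 2). Two corrections are needed. The misspecification test must not fail while its tolerance exceeds the range of the rewards, and the gap-dependent term must carry a logarithmic factor in a transient regime. Appendix E.2 gives counterexamples to the uncorrected statements. As a complement, we prove the accompanying lower bound by counting (Theorem 3).

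**Overview of our proof.** Three changes shorten the argument.

1. *One invariant.* Call an estimate of policy values $e$-accurate if its error at each policy is at most $e$ plus half that policy's true regret. This property passes from one epoch to the next in two lines. It replaces the two coupled inductions and the auxiliary hypothesis in [KZAB, Lemmas 13–14].
2. *No separate analysis of the final policy.* The objective that selects this policy is accurate in the same sense, so its maximizer has small regret. No pessimism argument is needed.
3. *A self-bounding estimate for arm sets.* We apply the invariant to a kernel that plays each surviving bad arm with density $1/K$. Its true and estimated regrets both scale with the number of such arms, which therefore bounds itself. This replaces the worst-arm policy and the $\log\log K$-step unrolling in [KZAB, Appendix C].

**Other related work.** The algorithm is due to [KZAB], whose analysis is the only other one we know. Our Lemmas 1 and 2 and the integral in Appendix B.5 re-derive their calculations in shorter form. The test originates with Krishnamurthy, Propp and Athey (2021).

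Comparing true and estimated regret by induction over epochs goes back to Agarwal et al. (2014) and, for regression oracles, to Simchi-Levi and Xu (2022), who also use the change of measure (11). Errors proportional to excess risk are a standard device in statistical learning (Koltchinskii, 2011). Qin and Zhang (2026) and Attias et al. (2026) give recent offline-oracle analyses, which concern the cumulative regret of other algorithms. Our lower bound uses a noiseless version of the block construction that [KZAB] adapt from Foster et al. (2020).

### 1.1 Stochastic Contextual Bandits

The setting is that of [KZAB]. Arms form a measure space $(\mathcal A,\mu)$ with $K=\mu(\mathcal A)\ge1$. For finitely many arms, $\mu$ is the counting measure. Contexts and reward vectors in $[0,1]^{\mathcal A}$ are i.i.d., and $f^*(x,a)$ is the conditional mean reward.

A *kernel* $q(\cdot|x)$ is a probability density with respect to $\mu$, and $\mathbb E_q$ averages over $x$ and $a\sim q(\cdot|x)$. A *policy* assigns to each context a set $\pi(x)$ of measure one, and is identified with the uniform kernel on that set.

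For a model $f$ with values in $[0,1]$, let $\pi_f(x)$ be a set of measure one on which $f(x,\cdot)$ has the largest mean. We are given a model class $\mathcal F$ and a policy class $\Pi$ with best element $\pi^*$. As in [KZAB], for $f\in\mathcal F$ we require that $\pi_f\in\Pi$ and that this largest mean equals $\max_a f(x,a)$. For a class $\mathcal Q$ of kernels, write
$$R_f(q)=\mathbb E_q[f],\quad R=R_{f^*},\quad \mathrm{Reg}_f(q)=R_f(\pi_f)-R_f(q),\quad \mathrm{Reg}_{\mathcal Q}(q)=\sup\nolimits_{\mathcal Q}R-R(q).$$

**Objectives.** The cumulative regret $\mathrm{CReg}_T$ is the sum of $\mathrm{Reg}_{f^*}$ over the kernels played in the $T$ rounds. The simple regret of the final policy $\hat\pi$ is $\mathrm{Reg}_\Pi(\hat\pi)$. Both are analyzed through the *cover* $V(p,q)=\mathbb E_q[q/p]$.

### 1.2 Oracle Assumptions

Each oracle receives a kernel $p$ and $n$ i.i.d. observations collected under it. The guarantees hold for every $\delta'\in(0,1)$, with a rate $\xi(n,\delta')\in(0,1]$ that is non-increasing in $n$.

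**Assumption 1 (Estimation Oracle).** EstOracle returns $\hat f\in\mathcal F$ such that $\mathbb E_p[(\hat f-f^*)^2]\le B+\xi(n,\delta')$ with probability at least $1-\delta'$. The bias $B\ge0$ is unknown and does not depend on $p$.

**Assumption 2 (Evaluation Oracle).** Given also $k$ models and a kernel $p'$, EvalOracle returns estimators $\hat R$ and $\hat R_f$. With probability at least $1-(k+1)\delta'$, for all $q\in\Pi\cup\{p'\}$ and each given model $f$,
$$|\hat R(q)-R(q)|\le\sqrt{2V(p,q)\xi(n,\delta')}+\frac{2\xi(n,\delta')}{\inf p},\qquad |\hat R_f(q)-R_f(q)|\le\sqrt{2\xi(n,\delta')}.$$

Epoch $m$ has $3n_m$ rounds, where $n_0=n_1=1$ and $n_m=2^{m-2}$ for $m\ge2$. Fix $\delta\in(0,1)$, and put $\xi_1=2$ and $\xi_{m+1}=2\xi(n_m,\delta/(16m^3))$. We take the regularity of $\xi$ in the form that the proofs in [KZAB] use: for a constant $Q\ge2$,
$$\xi_{m+1}\le\xi_m\le Q\xi_{m+1},\qquad \xi(n,\delta')\ge Q^{-1}\min\{1,\ln(1/\delta')/n\}.\tag{1}$$
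The last condition says that the rate is no faster than parametric. It is tacit in [KZAB, Lemma 19], where a Hoeffding term is discarded, and we use it only for that purpose.

## 2 Algorithm

We restate $\omega$-RAPR, for $\omega\in[1,K]$, in compact notation. It maintains models $\hat f_m$ and parameters $\eta_m$, starting from $\hat f_1\equiv0$ and $\eta_0=\eta_1=1$. Write $\pi_m=\pi_{\hat f_m}$, with $\pi_1\in\Pi$ arbitrary, and
$$\alpha_m=\frac{3K}{\eta_m},\qquad \epsilon_m=\sqrt{\alpha_{m-1}\xi_m},\qquad w_m=40m^2\epsilon_m,\qquad h_m=\sqrt{\frac{\ln(8n_{m-1}m^2/\delta)}{2n_{m-1}}}.\tag{2}$$

**Conformal arm sets.** Define gaps, scores and arm sets by
$$g_j(x,a)=\max_{a'}\hat f_j(x,a')-\hat f_j(x,a),\qquad s_m=\max_{j\le m}\frac{g_j}{w_j},\qquad C_m(x,\zeta)=\pi_m(x)\cup\{a:s_m(x,a)\le1/\zeta\}.$$
The kernel $p_m$ of epoch $m$ draws $\beta$ uniformly from $[0,1]$, and then an arm uniformly from $C_m(x,\min(\beta,1/2)/\eta_m)$.

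**Data splitting and risk adjustment.** The data of epoch $m-1$ are split into thirds. EstOracle fits $\hat f_m$ on the first. The second gives the empirical version $\hat N_m(\eta)$ of
$$N_m(\eta)=\mathbb E_x\,\mu\{a:s_m(x,a)\le2\eta\}.$$
A point $\eta$ of the grid $G_m=\{n_{m-1}/i:1\le i\le n_{m-1}\}$ is *accepted* if
$$\eta^2\le\omega K/\alpha_{m-1}\quad\text{and}\quad 1+\hat N_m(\eta)+Kh_m\le K/\eta.\tag{3}$$
Then $\eta_m$ is the largest of $\eta_{m-1}$ and the accepted points. On the last third, EvalOracle returns estimators $\hat R_m$ of $R$ and $\hat R_{m,j}$ of $R_{\hat f_j}$, for $j\le m$, on $\Pi\cup\{p_m\}$. Put
$$\hat P_{m,k}(q)=\sum_{j\le k}\frac{\hat R_{m,j}(\pi_j)-\hat R_{m,j}(q)}{w_j}.$$

**Misspecification test.** The test at the end of epoch $m$ passes if, for all $q\in\Pi\cup\{p_{m+1}\}$,
$$|\hat R_{m+1,m+1}(q)-\hat R_{m+1}(q)|\le\epsilon_{m+1}\big(2.05+\hat P_{m+1,m}(q)\big)+1.1\sqrt{\xi_{m+1}}.\tag{4}$$
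We also count it as passed when $\epsilon_{m+1}>1/2$. This is the first correction. The tolerance then exceeds one, so the convention is automatic for oracles that meet their guarantees and report values in $[0,1]$. The original proof assumes $20\epsilon_m\le1$ and so leaves this case out [KZAB, Lemma 8].

Let $\hat m\le\infty$ be the first epoch whose test fails. The update computed at its end is discarded, and $p_m,\eta_m,\alpha_m$ keep their epoch-$\hat m$ values from then on. Later epochs call only EvalOracle, with all of their data and the models $\hat f_1,\dots,\hat f_{\hat m}$.

**Final policy.** Let $m(t)$ be the epoch of round $t$. For $T>3$, put $M=m(T)$ and $m'=\min(\hat m,M)-1$. The output $\hat\pi$ maximizes over $\Pi$ the objective
$$\hat J(\pi)=\hat R_M(\pi)-\tfrac12\sqrt{\alpha_{m'}\xi_M}\,\hat P_{M,m'}(\pi).\tag{5}$$

## 3 Main Results

Constants in $O(\cdot)$ depend only on $Q$, and tildes hide logarithmic factors. The *safe epoch* is $m^*=\sup\{m\ge1:\xi_{m+1}\ge2B\}$, or $0$ if this set is empty.

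**Theorem 1.** *Under the assumptions of Section 1.2, with probability at least $1-\delta$,*
$$\mathrm{CReg}_T\le\tilde O\Bigg(\sum_{t=4}^T\sqrt{\frac{K}{\alpha_{m(t)}}\frac{\alpha_{m(t)-1}}{\alpha_{m(t)}}}\Big(\sqrt{KB}+\sqrt{K\xi_{m(t)}}\Big)\Bigg)\tag{6a}$$
$$\le\tilde O\Big(\sqrt{\omega KB}\,T+\sum_{t=4}^T\sqrt{\omega K\xi_{m(t)}}\Big).\tag{6b}$$

Cumulative regret thus degrades only when $\alpha_m$ becomes small. The next theorem shows what a small $\alpha_m$ buys, and when it occurs.

**Theorem 2.** *Under the same assumptions, suppose that for some $(\lambda,\Delta,A)\in[0,1]\times(0,1]\times[1,K]$,*
$$\mathbb P_x\big(\mu\{a:f^*(x,\pi_{f^*}(x))-f^*(x,a)\le\Delta\}\le A\big)\ge1-\lambda,\tag{7}$$
*where $f^*(x,S)$ is the mean over $S$. Let $\ell=\max\{1,\min(m^*,M-1)\}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_\Pi(\hat\pi)\le8\sqrt{\alpha_{m'}\xi_M}\le O\Bigg(\sqrt{\xi_M\min\Big\{K,\ A+K\lambda+\frac K\omega+\frac{\ell^4K^2\xi_\ell}{\Delta^2}\Big\}}\Bigg).\tag{8}$$

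**Comparison with the printed bound.** The last term in [KZAB] is $K^{3/2}\omega^{1/2}\Delta^{-1}\sqrt{\xi_{\ell-\lceil\log_2\log_2K\rceil}}$. This is at least of order $K\theta$, where $\theta=\sqrt{\omega K\xi_\ell}/\Delta$. Ours is $K\ell^4\theta^2/\omega$, and
$$\min\{K,K\ell^4\theta^2/\omega\}\le\ell^2K\theta/\sqrt\omega.$$
So (8) implies the printed bound exactly if $\theta\le\ell^{-2}$, if $\theta\ge1$, or if $\omega\ge\ell^4$. In the remaining window it does so with a factor $\ell^2=O(\log^2T)$ on that one term. This is the second correction, since the printed bound can fail in that window.

The price of a small simple regret is described by the following lower bound.

**Theorem 3.** *Let $K,F\ge2$ be integers, let $\phi\ge1$, and suppose $v=\sqrt{\phi\log F/T}\le1/16$. There is a class $\mathcal F$ of at most $F$ models on $K$ arms, with induced policy class $\Pi$, for which the following holds. Consider the instances with $f^*\in\mathcal F$ that satisfy (7) with $(A,\lambda,\Delta)=(1,0,0.24)$. If an algorithm has simple regret at most $v$ with probability at least $0.95$ on each of them, then on one of them*
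$$\mathbb E[\mathrm{CReg}_T]\ge\tilde\Omega\big(\min\{F,K/v\}\log F\big).$$

The construction in [KZAB] exists only when $v\le1/152$ and $F=\Omega(K/v)$. Throughout that range, Theorem 3 gives their bound $\tilde\Omega(\sqrt{K/\phi}\sqrt{KT\log F})$. They state it without restricting the parameters, which we do not claim.

**Conclusion.** One relative accuracy invariant controls the exploration regret of RAPR, its final policy, and the size of its arm sets.

**Limitations.** Like the original analysis, ours makes no use of structure in the policy class. We have not optimized constants or logarithms.

## A Expanded Notation

Let $\mathcal P$ be the set of kernels bounded by one. It contains all policies, and it contains every $p_m$ because arm sets have measure at least one. Write $R_j=R_{\hat f_j}$ and $\mathrm{Reg}_j(q)=\mathrm{Reg}_{\hat f_j}(q)=\mathbb E_q[g_j]\ge0$. The quantity estimated by $\hat P_{m,k}$ is
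$$P_k(q)=\sum_{j\le k}\mathrm{Reg}_j(q)/w_j\ \ge\ \mathbb E_q[s_k].$$
For $m>\hat m$ we set $P_m=P_{\hat m}$.

By (3) and induction, $\eta_m\le\omega$ and $\eta_m^2\le\omega\eta_{m-1}$. Hence $\alpha_m\ge3$ and $\sqrt{\xi_m}\le\epsilon_m$. The sequences $\alpha_m$ and $\epsilon_m$ are non-increasing, and
$$\sum_j\epsilon_j/w_j=\sum_j1/(40j^2)\le1/24.\tag{9}$$

## B Bounding Cumulative Regret

### B.1 High Probability Events

We work on the event that the following hold for every estimate the algorithm computes, including those of the discarded update:

- (W1) $\mathbb E_{p_m}[(\hat f_{m+1}-f^*)^2]\le B+\xi_{m+1}/2$.
- (W2) $|\hat R_{m+1}(q)-R(q)|\le\sqrt{V(p_m,q)\xi_{m+1}}+\xi_{m+1}/\inf p_m$.
- (W3) $|\hat R_{m+1,j}(q)-R_j(q)|\le\sqrt{\xi_{m+1}}$.
- (W4) $|\hat N_{m+1}(\eta)-N_{m+1}(\eta)|\le Kh_{m+1}$ for all $\eta\in G_{m+1}$.

Each estimate uses fresh data. In epoch $m$, the oracles therefore violate (W1)–(W3) with probability at most $(m+3)\delta/(16m^3)$. By Hoeffding's inequality, (W4) fails with probability at most $\delta/(4(m+1)^2)$. These probabilities sum to less than $\delta$.

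By (W3) and (9), for any $\epsilon\le\epsilon_k$,
$$\epsilon\,|\hat P_{m,k}(q)-P_k(q)|\le\sqrt{\xi_m}/12.\tag{10}$$
By Cauchy–Schwarz, for any model $f$ and kernels $p>0$ and $q$,
$$|R_f(q)-R(q)|^2=\big|\mathbb E_p[(q/p)(f-f^*)]\big|^2\le V(p,q)\,\mathbb E_p[(f-f^*)^2].\tag{11}$$

### B.2 Analyzing the Cover

**Lemma 1.** *For all $m$ and $q\in\mathcal P$,*
$$V(p_m,q)\le\frac{\alpha_m}3\big(2+P_m(q)\big)\qquad\text{and}\qquad\frac1{p_m}\le\frac{\alpha_m}3\max\Big\{1,\frac1{40\epsilon_m}\Big\}.$$

*Proof.* It suffices to treat $m\le\hat m$. Put $\eta=\eta_m$ and $C(x)=C_m(x,1/(2\eta))$. We first check that $\mathbb E\mu(C)\le K/\eta=\alpha_m/3$. This is trivial if $\eta=1$. Otherwise $\eta$ was accepted from some $G_j$ with $j\le m$. Since $s_m\ge s_j$, (W4) and (3) give $\mathbb E\mu(C)\le1+N_j(\eta)\le K/\eta$.

The set from which $p_m$ samples always contains $C(x)$, and equals it when $\beta\ge1/2$. So $1/p_m\le\min\{K,2\mu(C(x))\}$ on $C(x)$. Any other arm belongs to the sampled set exactly when $\beta\le\eta/s_m$, so there $1/p_m\le Ks_m/\eta$. As $q\le1$,
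$$V(p_m,q)\le\mathbb E_q[1/p_m]\le2\,\mathbb E\mu(C)+(K/\eta)\,\mathbb E_q[s_m],$$
which gives the first claim.

The same bounds give $1/p_m\le(K/\eta)\max\{\eta,s_m\}$, and $s_m\le1/(40\epsilon_m)$ everywhere. If $\eta>1$, then some $C(x)$ omits an arm, so $\eta<\sup s_m$. This gives the second claim. ∎

### B.3 Testing Safety

**Lemma 2.** *Write $\epsilon=\epsilon_{m+1}$ and $P=P_m(q)$.*

*(a) If $\epsilon\le1/2$, then $|\hat R_{m+1}(q)-R(q)|\le\epsilon(1+P/6)$ for every evaluated $q$.*

*(b) If $m\le m^*$, then $|R_{m+1}(q)-R(q)|\le\epsilon(1+P/6)$ for all $q\in\mathcal P$, and the test of epoch $m$ passes. In particular, $\hat m\ge m^*+1$.*

*(c) If $m<\hat m$, then $|R_{m+1}(q)-R(q)|\le6\epsilon(1+P)$ for all $q\in\Pi\cup\{p_{m+1}\}$.*

*Proof.* Put $\xi=\xi_{m+1}$. Lemma 1 and $\sqrt u\le(1+u)/2$ give $\sqrt{V(p_m,q)\xi}\le\epsilon(5+P)/6$.

(a) By Lemma 1, $\xi/\inf p_m\le\max\{\epsilon^2/3,\epsilon/120\}\le\epsilon/6$. Now use (W2).

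(b) By induction the earlier tests passed, so $\hat f_{m+1}$ is computed. Its squared error is at most $\xi$ by (W1), and the inequality follows from (11). If $\epsilon>1/2$ the test passes by convention. Otherwise (W3), (a) and (10) bound the left side of (4) by
$$\sqrt\xi+2\epsilon(1+P/6)\le\epsilon\big(2+\hat P_{m+1,m}(q)\big)+\tfrac{13}{12}\sqrt\xi,$$
so it passes again.

(c) This is trivial if $\epsilon>1/2$. Otherwise (W3), (4), (10) and (a) bound the error by
$$\sqrt\xi+\big[\epsilon(2.05+P)+1.2\sqrt\xi\,\big]+\epsilon(1+P/6)\le6\epsilon(1+P).\qquad∎$$

### B.4 Relative Accuracy

Call a function $J$ *$e$-accurate on $\mathcal Q$* if $|J(q)-R(q)|\le e+\frac12\mathrm{Reg}_{\mathcal Q}(q)$ for all $q\in\mathcal Q$.

**Lemma 3.** *If $J$ is $e$-accurate on $\mathcal Q$, then for all $q\in\mathcal Q$,*
$$\tfrac12\mathrm{Reg}_{\mathcal Q}(q)-2e\le\sup\nolimits_{\mathcal Q}J-J(q)\le\tfrac32\mathrm{Reg}_{\mathcal Q}(q)+2e.$$

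*Proof.* The hypothesis says that $\frac12\mathrm{Reg}_{\mathcal Q}(q)-e\le\sup_{\mathcal Q}R-J(q)\le\frac32\mathrm{Reg}_{\mathcal Q}(q)+e$. Taking infima over $q$ shows that $|\sup_{\mathcal Q}R-\sup_{\mathcal Q}J|\le e$. Combine the two statements. ∎

**Lemma 4.** *Let either $\mathcal Q=\Pi$ and $m\le\hat m$, or $\mathcal Q=\mathcal P$ and $m\le m^*+1$. Then $R_m$ is $12\epsilon_m$-accurate on $\mathcal Q$, and for all $q\in\mathcal Q$,*
$$P_m(q)\le1+\frac{\mathrm{Reg}_{\mathcal Q}(q)}{16\epsilon_m}.\tag{12}$$

*Proof.* Accuracy is trivial for $m=1$, since $\epsilon_1>1$. Suppose it holds for all $j\le m$. Lemma 3 gives $\mathrm{Reg}_j(q)/\epsilon_j\le24+3\,\mathrm{Reg}_{\mathcal Q}(q)/(2\epsilon_m)$, and (9) turns this into (12). If $m+1$ is still in the stated range, then Lemma 2(c) or 2(b), respectively, gives
$$|R_{m+1}(q)-R(q)|\le6\epsilon_{m+1}(1+P_m(q))\le12\epsilon_{m+1}+\tfrac38\mathrm{Reg}_{\mathcal Q}(q).\qquad∎$$

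In the same ranges of $m$, Lemma 3 and then (12) yield
$$\mathrm{Reg}_{\mathcal Q}(q)\le2\,\mathrm{Reg}_m(q)+48\epsilon_m\quad(q\in\mathcal Q),\qquad P_m(\pi_m)\le4.\tag{13}$$

### B.5 Proof of Theorem 1

Let $2\le m\le\min(\hat m,M)$, $j\le m$ and $L=\ln(2e/\xi_M)$. Since $p_m\le1$, the arms of $\pi_m(x)$ contribute at most $\mathrm{Reg}_j(\pi_m)$ to $\mathrm{Reg}_j(p_m)$. Any other sampled arm has $g_j\le\min\{1,2\eta_mw_j/\beta\}$. Because $2\eta_mw_j\ge\xi_M$,
$$\mathrm{Reg}_j(p_m)\le\mathrm{Reg}_j(\pi_m)+\int_0^1\min\{1,2\eta_mw_j/\beta\}\,d\beta\le\mathrm{Reg}_j(\pi_m)+2L\eta_mw_j.$$
So $\mathrm{Reg}_m(p_m)\le2L\eta_mw_m$, and $P_{m-1}(p_m)\le4+2mL\eta_m$ by (13). Therefore
$$\begin{aligned}\mathrm{Reg}_\Pi(p_m)&\le|R(\pi^*)-R_m(\pi^*)|+\mathrm{Reg}_m(p_m)+|R_m(p_m)-R(p_m)|\\&\overset{(i)}\le12\epsilon_m+2L\eta_mw_m+6\epsilon_m(5+2mL\eta_m)\ \le\ 100m^2L\,\eta_m\epsilon_m,\end{aligned}$$
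where (i) uses Lemmas 4 and 2(c). The final bound is trivial for $m=1$.

Next we compare $\pi^*$ with $\pi_{f^*}$. By Assumption 1, some $f\in\mathcal F$ has squared error at most $B+\xi_M$ under the uniform kernel. By (11), $R_f$ is within $\sqrt{K(B+\xi_M)}$ of $R$ at every policy. As $\pi_f\in\Pi$, we get $\mathrm{Reg}_{f^*}(\pi^*)\le2\sqrt{K(B+\xi_M)}$.

Let $c_m=\sqrt{K\alpha_{m-1}}/\alpha_m$ be the factor in (6a). Then $\eta_m\epsilon_m=3c_m\sqrt{K\xi_m}$, and $c_m^2=\eta_m^2/(3\eta_{m-1})$ lies in $[1/3,\omega/3]$. For any $m\le M$, with $k=\min(m,\hat m)$, we have shown that
$$\mathrm{Reg}_{f^*}(p_m)\le\tilde O\big(c_k\sqrt{K\xi_k}\big)+2\sqrt{K(B+\xi_m)}.$$
If a test fails, then $\hat m>m^*$, so $\xi_{\hat m}\le Q\xi_{\hat m+1}\le2QB$. Thus $\xi_k\le\xi_m+2QB$ in every case.

Summing over rounds proves (6b), and proves (6a) with $c_k$ in place of $c_m$. (The term $t=4$ absorbs the first three rounds.) The two factors differ only after a failed test, where [KZAB] identify them without proof. Lemma 6 in Appendix E.1 supplies that step: for $m>\hat m$ it gives $c_{\hat m}^2\xi_{\hat m}=O(c_m^2(B+\xi_{\hat m}))=O(c_m^2B)$. ∎

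## C Bounding Simple Regret

Given arm sets $S(x)$ disjoint from $\pi_m(x)$, the *probe* $q_S$ draws an arm uniformly from $\mathcal A$. It plays that arm if it lies in $S(x)$, and follows $\pi_m$ otherwise. Disjointness ensures that $q_S\in\mathcal P$.

**Lemma 5.** *Assume (7). If $m\le m^*+1$ and $8\eta w_m\le\Delta$, then $N_m(\eta)\le1+A+K\lambda+K/(2\eta)$.*

*Proof.* Let $S(x)$ consist of the arms outside $\pi_m(x)$ with $s_m\le2\eta$ and true gap greater than $\Delta$. The probe lands in $S$ with probability $\sigma=\mathbb E\mu(S)/K$. By (13) with $\mathcal Q=\mathcal P$,
$$\Delta\sigma\le\mathrm{Reg}_{\mathcal P}(q_S)\le2\,\mathrm{Reg}_m(q_S)+48\epsilon_m\le4\eta w_m\sigma+2w_m\le\frac{\Delta\sigma}2+\frac\Delta{4\eta}.$$
Hence $\sigma\le1/(2\eta)$. Every other arm counted by $N_m(\eta)$ lies in $\pi_m(x)$ or has gap at most $\Delta$. Such arms have expected measure at most $1+A+K\lambda$. ∎

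**Proof of Theorem 2.** *First inequality.* Put $\epsilon=\sqrt{\alpha_{m'}\xi_M}$, which we may assume is at most $1/2$. Epoch $M-1$ plays $p_k$, where $k=\min(\hat m,M-1)\in\{m',m'+1\}$. Hence $\epsilon_M\le\epsilon\le\epsilon_k$. For $\pi\in\Pi$,
$$|\hat J(\pi)-R(\pi)|\overset{(i)}\le\epsilon\Big(1+\frac{P_k(\pi)}6\Big)+\frac\epsilon2P_k(\pi)+\frac\epsilon{24}\overset{(ii)}\le2\epsilon+\tfrac12\mathrm{Reg}_\Pi(\pi),$$
where (i) uses Lemma 2(a) and (10), and (ii) uses (12). So $\hat J$ is $2\epsilon$-accurate on $\Pi$, and Lemma 3 gives $\mathrm{Reg}_\Pi(\hat\pi)\le8\epsilon$.

*Second inequality.* Put $c=1920^2Q$ and
$$\Gamma_m=A+K\lambda+\frac K\omega+Kh_m+\frac{m^4K^2\xi_m}{\Delta^2}.$$
By (1) and $h_{m-1}\le\sqrt2h_m$, we have $\Gamma_{m-1}\le Q\Gamma_m$. We show by induction that $\alpha_m\le c\Gamma_m$ for $m\le m^*+1$. The case $m=1$ holds since $\Gamma_1\ge K$.

For the step, let $\gamma=c\Gamma_m/6$. The induction hypothesis gives $\gamma\ge320\sqrt{\alpha_{m-1}\Gamma_m}$. If $\gamma\ge K$, then $\alpha_m\le3K\le6\gamma$ and we are done. Otherwise $1<K/\gamma\le1/h_m\le n_{m-1}$. Neighboring grid points differ by a factor of at most two, so $G_m$ contains some $\eta\in[K/(2\gamma),K/\gamma]$. This point satisfies
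$$\eta^2\le\frac{K^2}{\alpha_{m-1}\Gamma_m}\le\frac{\omega K}{\alpha_{m-1}},\qquad 8\eta w_m\le m^2K\sqrt{\xi_m/\Gamma_m}\le\Delta.$$
By (W4), Lemma 5 and $6\Gamma_m\le\gamma\le K/\eta$,
$$1+\hat N_m(\eta)+Kh_m\le3\Gamma_m+K/(2\eta)\le K/\eta.$$
So $\eta$ is accepted, and $\alpha_m\le3K/\eta\le6\gamma=c\Gamma_m$.

Since $\hat m\ge m^*+1$, we conclude that $\alpha_{m'}\le\alpha_\ell\le\min\{3K,c\Gamma_\ell\}$. It remains to absorb $Kh_\ell$, which we may cap at $K$. We have $h_\ell^2\le\ell\ln(16/\delta)/n_{\ell-1}$, so (1) gives
$$K\min\{1,h_\ell\}\le1+K^2\min\{1,h_\ell^2\}\le A+Q\ell K^2\xi_\ell.\qquad∎$$

## D Lower Bound

**Construction.** Let $k=\lfloor1/(8v)\rfloor\ge2$, $H=\min\{F,k(K-1)\}\ge2$ and $d=\lfloor\log F/\log H\rfloor\ge1$. Contexts are uniform on $d$ blocks of $k$ contexts each. In each block, mark $H$ context–arm pairs that do not use arm 1.

An instance selects one marked pair per block as its *prize*. Rewards are deterministic: prizes pay $1$, arm 1 pays $1/2$, and everything else pays $0$. This gives $H^d\le F$ models, each with gap $1/2$. A policy in $\Pi$ names one marked pair per block.

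**Proof of Theorem 3.** Draw the prizes independently and uniformly. Each wrong name costs at least $1/(2dk)$ in value, so simple regret at most $v$ allows at most $d/4$ wrong names. The expected number of correct names is therefore at least $0.7d$.

Fix a block, and condition on the contexts, the algorithm's randomness and the other prizes. Run the algorithm with this block's prize removed. List the distinct marked pairs of the block in the order tried, followed by the pair finally named. The true run agrees with this one until it first tries the prize, so a correct name requires the prize to be on the list.

The prize is among the first $\lfloor H/2\rfloor$ entries with probability at most $1/2$. If it first appears later, the true run has tried $\lfloor H/2\rfloor$ pairs that pay zero, at a total cost of at least $H/6$. In expectation this happens in at least $0.2d$ blocks. The average cumulative regret is thus at least $dH/30=\tilde\Omega(\min\{F,K/v\}\log F)$. ∎

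## E Additional Details

### E.1 The Factor in (6a) After a Failed Test

**Lemma 6.** *Let $\rho_m=\alpha_{m-1}/\alpha_m$ and $\kappa_m=1+B/\xi_m$. For $m\le\hat m$, we have $\rho_m\le256Q\kappa_m$.*

*Proof.* Since $\rho_1=1$ and $\kappa_m$ is non-decreasing, it suffices to show that $\rho_{m+1}\le16\sqrt{Q\rho_m\kappa_m}$ for $m<\hat m$. We may assume $\rho_{m+1}\ge16$. Then $\eta_{m+1}$ was accepted, $m\ge2$, and $\eta_m\le n_m/16<n_{m-1}$. So $G_m$ contains a point $\eta\in(\eta_m,2\eta_m]$, which was not accepted.

If $\eta$ violated the first condition in (3), then $\eta_{m+1}^2\le\rho_m\omega K/\alpha_{m-1}<4\rho_m\eta_m^2$, and we are done.

Otherwise $N_m(\eta)>K/\eta-1-2Kh_m$ by (W4). Acceptance of $\eta_{m+1}$ bounds both $1+N_{m+1}(\eta_{m+1})$ and $1+Kh_{m+1}$ by $K/\eta_{m+1}$. As $h_m\le\sqrt2h_{m+1}$, the sets
$$S(x)=\{a\notin\pi_m(x):s_m\le2\eta,\ s_{m+1}>2\eta_{m+1}\}$$
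satisfy $\mathbb E\mu(S)\ge K/\eta-4K/\eta_{m+1}\ge K/(2\eta)$.

Mix $q_S$ with $\pi_m$ to obtain $q\in\mathcal P$ that lands in $S$ with probability exactly $1/(2\eta)$. On $S$ we have $g_j\le2\eta w_j$ for $j\le m$, and $g_{m+1}>2\eta_{m+1}w_{m+1}$. Using (13),
$$\mathrm{Reg}_m(q)\le w_m,\qquad P_m(q)\le m+4,\qquad P_m(\pi_{m+1})\le4,\qquad\mathrm{Reg}_{m+1}(q)\ge\tfrac12\rho_{m+1}w_{m+1}.$$
By (11), (W1) and Lemma 1, each of $R_m$ and $R_{m+1}$ is within $\epsilon_m\sqrt{\kappa_m(m+6)/3}\le\sqrt{\kappa_m}\,w_m$ of $R$, both at $q$ and at $\pi_{m+1}$. Hence
$$\mathrm{Reg}_{m+1}(q)\le\mathrm{Reg}_m(q)+4\sqrt{\kappa_m}\,w_m\le5\sqrt{\kappa_m}\,w_m.$$
Since $w_m/w_{m+1}\le\sqrt{Q\rho_m}$, we get $\rho_{m+1}\le10\sqrt{Q\rho_m\kappa_m}$. ∎

### E.2 Why the Two Corrections Are Needed

Both examples have deterministic rewards, $\mathcal F=\{f^*\}$, $B=0$, a fixed $\delta$, and $\xi(n,\delta')=\min\{1,\ln(e/\delta')/n\}$. This rate satisfies (1) with $Q=2$. The oracles are exact except where stated.

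**Early tests.** Take one context, let arm 1 pay $1$ and the others $1/2$, and let $\Pi$ contain all arms. When $n=1$, let $\hat R$ be the inverse propensity estimator, which Assumption 2 permits. It values the sampled arm at $K/2$ or more, while the first tolerance in (4) is $O(\sqrt K)$. For large $K$ the unmodified test fails at once. The algorithm then plays uniformly forever and has linear regret.

**The logarithmic factor.** The proof of [KZAB, Lemma 18] omits the factor $2m^2$ in the radius of the arm sets. To see that this matters, take $\ell$ large, $M=\ell+1$, $\omega=\ell$ and $K=\lceil1/(\ell^4\xi_\ell)\rceil$. Then $j^4K\xi_j\ge1$ for all $j\le\ell$. By induction, for these $j$ we have $w_j\ge1$, no grid point is accepted, and $p_j$ is uniform.

Let arm 1 pay $1/2$ and the others $0$, so that $(A,\lambda,\Delta)=(1,0,1/4)$. Let $\Pi=\{\pi^*,\pi'\}$, where $\pi'$ leaves arm 1 on a set of contexts of probability $b=\sqrt{K/n_\ell}<1$. Given $n_\ell$ uniform samples, let EvalOracle overvalue $\pi'$ by $b$, which Assumption 2 permits.

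By (9), the penalty on $\pi'$ in (5) is at most $b/96$. So $\hat\pi=\pi'$, and the simple regret is $b/2$. But $\xi_{\ell-\lceil\log_2\log_2K\rceil}=O(\ell\xi_\ell)$, so the printed bound is
$$O\big(\sqrt{\xi_MK/\ell}\big)=O\big(b\sqrt{\ln\ell/\ell}\big)=o(b).$$
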